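# WHEN ARE RIDGELETS THE BEST FRAME? THRESHOLDING NEAR INTERSECTING HYPERPLANES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridgelet thresholding recovers a function with a jump across a hyperplane almost as accurately as if the jump were absent [Candès, *Ann. Statist.* **31** (2003) 1561–1599]. We determine how much of this survives, in any frame whatever, when the function has Sobolev smoothness $s$ on the cells cut out by $m\ge2$ hyperplanes in dimension $d\ge3$.

Frames are compared by their ideal thresholding risk, which is computed on the coefficients. At noise level $\varepsilon$, the best worst-case rate of a fixed frame is, up to logarithms,
$$\varepsilon^{4s/(2s+d)}+\varepsilon^{1+1/D},\qquad D=\min(2m-1,d).$$
The second term is absent from the minimax risk. Ridgelets attain this rate for every $s$ if and only if $2m\le d+1$. In that range, any given frame improves on them by at most a power of a logarithm at almost every individual corner. Beyond it, the rate is attained by packets whose width is the $(d+1)$st power of their length. Letting the frame depend on $\varepsilon$, with fixed frame bounds, replaces $D$ by the largest odd integer not exceeding it.

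*Key words and phrases.* Ridgelets, frames, thresholding, polytopes, uncertainty principle, lower bounds.

## 1. Introduction

Many regression estimators expand the data in a fixed system, threshold the coefficients and reconstruct. We study the limits of this recipe in the white noise model
$$Y(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in Q=[0,1]^d,\quad d\ge3. \tag{1.1}$$

**1.1. *One hyperplane.*** Suppose that $f$ lies in the Sobolev space $W_2^s$ on either side of an unknown hyperplane. Building on Candès (2001), Candès (2003, Theorem 4.4) showed that ridgelet thresholding has mean-squared error (MSE) within a logarithm of the minimax rate $\varepsilon^{4s/(2s+d)}$, for every $s$. Section 4.4 of that paper extends the result to finite sums of such functions.

**1.2. *Several hyperplanes.*** A function that is smooth away from several hyperplanes need not be such a sum. The simplest example is a corner, $w(x)1_{\{x_1\ge0\}}1_{\{x_2\ge0\}}$ with $w$ smooth. A corner has finitely many parameters and does not affect the minimax rate, but it does slow ridgelet thresholding down. This raises three questions.

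1. *Is there a better frame?* The loss could be due to ridgelets, or to the recipe itself.
2. *Are the difficult corners exceptional?* A frame might fail only at special positions.
3. *Does it help to design the frame for the noise level?*

**1.3. *Earlier lower bounds.*** The standard way to bound the performance of all bases at once is to embed a hypercube in the class [Donoho (1993, 2001), Kashin and Temlyakov (1994)]. For our classes this yields only the minimax rate. Schäfer (2016) analyzes straight edges in the plane with $\alpha$-curvelets and proves limits for curved edges, but these limits concern $\alpha$-scaled systems only. Elbrächter and Petersen (2026) exhibit classes on which compositional approximation outperforms well-behaved dictionaries. We know of no published determination of the best frame for intersecting hyperplanes.

Our lower bounds start from the coherence form of the uncertainty principle [Donoho and Stark (1989), Donoho and Huo (2001)]. The class generates incoherent families of thin plates, and no frame element can be concentrated in two of them.

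**1.4. *Overview.*** For $m\ge2$ hyperplanes, the best worst-case ideal risk (Section 3) is $\varepsilon^{4s/(2s+d)}+\varepsilon^{1+1/D}$ up to logarithms, where $D$ depends on the frames allowed.

| Frames allowed | $D$ |
|---|---|
| frames of ridge functions | $D_R=2\min(m,d)-1$ |
| all fixed frames | $D_F=\min(2m-1,d)$ |
| frames depending on $\varepsilon$, with fixed bounds | $D_T=$ largest odd integer $\le D_F$ |

The three numbers coincide exactly when $2m\le d+1$. In that range the lower bound also holds at almost every corner, up to logarithms.

All upper bounds hold for the MSE of an explicit estimator. The lower bounds transfer to the MSE for Riesz bases. We also transfer the fixed-frame bound to tight frames when $m\ge2d+2$.

Sections 2 and 3 describe the frames and the risk, and Section 4 states the results. Sections 5 and 6 contain the proofs. The letters $c,C$ denote positive constants that may change from line to line.

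## 2. Ridgelets and packets

A sequence $\Phi=(\phi_i)$ is a frame of the real space $L_2(Q)$ if
$$A\|f\|^2\le\sum_i\langle f,\phi_i\rangle^2\le B\|f\|^2 .$$
It is tight if $A=B$. We write $\theta_i(f)=\langle f,\phi_i\rangle$ and $\sigma_i=\|\phi_i\|_{L_2(Q)}\le\sqrt B$.

**2.1. *Packet systems.*** Let $a_j\in[0,1/2]$ for $j\ge0$. At scale $j$, put $\lambda=2^j$ and $\Omega=\lambda^{a_j}$. A *packet system* is a family $(\phi_{j,u,\nu})$ in $L_2(\mathbb R^d)$, with $u\in U_j$ and $\nu\in\mathbb Z^d$, that obeys an upper frame bound and the following conditions. Some members may vanish.

- **(P1)** $U_j$ consists of boundedly many sets of unit vectors, each $c\Omega/\lambda$-separated.
- **(P2)** $\hat\phi_{j,u,\nu}$ is supported within distance $C\Omega$ of $\{\tau u:c\lambda\le|\tau|\le C\lambda\}$.
- **(P3)** There is a matrix $M=M_{j,u}$ such that
$$|\phi_{j,u,\nu}(x)|\le C\lambda^{d/2}\exp(-c|M^Tx-\nu|^{1/2}).$$
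The first column of $M$ is a multiple of $u$ of length at most $C\lambda$. The other columns have length at most $C\Omega$.

**2.2. *Two examples.*** Call a function *regular* if it belongs to the Gevrey class of order 2. Regular partitions of unity exist, and a regular function of compact support has Fourier transform $O(e^{-c|x|^{1/2}})$ [Rodino (1993)].

*Band-limited ridgelets* are the ridgelet frames $2^{j/2}\psi(2^ju\cdot x-\nu b_0)$, $\nu\in\mathbb Z$, of Candès (1999), with $\hat\psi$ regular and compactly supported away from the origin. A low-pass profile of the same kind is allowed at the coarsest scale. After multiplication by a fixed envelope they form a packet system with $a_j=0$.

For every sequence $(a_j)$ there is also a *tight packet frame*, with constants independent of the sequence. Its elements have width $1/\lambda$ and length $1/\Omega$. It is a variant of the $\alpha$-curvelets of Grohs, Keiper, Kutyniok and Schäfer (2016), built with shears as in Guo and Labate (2013). The Appendix verifies both examples.

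## 3. Thresholding with noisy data

**3.1. *The ideal risk.*** The empirical coefficients are $y_i\sim N(\theta_i,\varepsilon^2\sigma_i^2)$. Following Donoho and Johnstone (1994), define
$$\mathcal R_\Phi(f,\varepsilon)=\sum_i\min\big(\theta_i(f)^2,\varepsilon^2\sigma_i^2\big).$$
This is the quantity by which Candès (2003, Section 6) measures the failure of ridgelets on curved edges. Its square root is subadditive in $f$.

**3.2. *Consequences for estimators.*** Soft thresholding at any levels obeys $E\sum_i(\hat\theta_i-\theta_i)^2\ge\frac12\mathcal R_\Phi(f,\varepsilon)$ [Candès (2003), (3.10)].

For arbitrary rules $\hat\theta_i=\eta_i(y_i)$, apply the van Trees inequality [Gill and Levit (1995)] to the family $tf$, $|t|\le1$. It shows that the average coefficient risk is at least $c\mathcal R_\Phi(f,\varepsilon)$. For a Riesz basis, the coefficient risk and the MSE are equivalent.

Conversely, soft-threshold at $\varepsilon\sigma_i\sqrt{2\log\#\mathcal I}$ on a finite set $\mathcal I$, discard the other coefficients and reconstruct with the canonical dual frame. Then [Candès (2003), (3.5) and (3.11)]
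$$E\|\hat f-f\|^2\le C(1+\log\#\mathcal I)\big(\varepsilon^2+\mathcal R_\Phi(f,\varepsilon)\big)+C\sum_{i\notin\mathcal I}\theta_i^2. \tag{3.1}$$

## 4. Intersecting singularities

**4.1. *The best rates.*** Let $\mathcal F_m$ consist of the functions $f$ that vanish outside $Q$ and have the following property. For some arrangement of at most $m$ hyperplanes, $f$ agrees on each cell with a function in the unit ball of $W_2^s(\mathbb R^d)$.

The minimax MSE over $\mathcal F_m$ is of order $\varepsilon^{4s/(2s+d)}$. The lower bound is classical. For the upper bound, the embedding $W_2^s\subset L_q$ for some $q>2$ makes $f$ Hölder continuous in $L_2$ as a function of the hyperplanes. Hence $\mathcal F_m$ has an $\eta$-net of cardinality $\exp(C\eta^{-d/s})$. Least squares on this net has risk at most $C(\eta^2+\varepsilon^2\eta^{-d/s})$ [Massart (2007)].

Put $\mathcal R_\Phi(\varepsilon)=\sup_{\mathcal F_m}\mathcal R_\Phi(f,\varepsilon)$ and
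$$\gamma(D)=\min\Big(\frac{4s}{2s+d},\ 1+\frac1D\Big).$$
We say that $\Phi$ *attains* $\gamma$ if $\mathcal R_\Phi(\varepsilon)$ and the worst-case MSE of soft thresholding are both $O(\varepsilon^\gamma\log^C(1/\varepsilon))$.

**THEOREM 4.1.** *Let $d\ge3$, $m\ge2$ and $s>0$, and let $D_R,D_F,D_T$ be as in Section 1.4.*

(i) *Every frame of ridge functions obeys $\mathcal R_\Phi(\varepsilon)\ge c\varepsilon^{\gamma(D_R)}$ for small $\varepsilon$. Band-limited ridgelets attain $\gamma(D_R)$.*

(ii) *Every frame obeys $\limsup_{\varepsilon\to0}\varepsilon^{-\gamma(D_F)}\mathcal R_\Phi(\varepsilon)>0$. The tight packet frame attains $\gamma(D_F)$, with $a_j=0$ if $2m\le d+1$ and $a_j=1/(d+1)$ otherwise.*

(iii) *Every frame obeys $\mathcal R_\Phi(\varepsilon)\ge c\varepsilon^{\gamma(D_T)}$ for $\varepsilon\le\varepsilon_0$, where $c$ and $\varepsilon_0$ depend on the frame only through $A,B$. Tight packet frames depending on $\varepsilon$ attain $\gamma(D_T)$.*

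**REMARK.** A fixed frame can therefore have nearly minimax ideal risk if and only if
$$s\le\frac d2\cdot\frac{D_F+1}{D_F-1}.$$
For two hyperplanes the condition is $s\le d$. For larger $s$ the rate stays at $\varepsilon^{4/3}$ in every dimension, whereas for one hyperplane it approaches $\varepsilon^2$. Knowing the noise level helps only when $d$ is even and $m>d/2$.

**PROPOSITION 4.2.** *Let $m\ge2d+2$ and let $\Phi$ be tight. Apply hard or soft thresholding to finitely many coefficients, at levels at least $\varepsilon\sigma_i$, and discard the others. Then*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-\gamma(d)}\sup_{\mathcal F_m}E\|\hat f-f\|^2>0 .$$

**4.2. *Almost every corner.*** Fix a nonzero $w\in C_c^\infty((0,1)^d)$ with $\|w\|_{W_2^s}\le1$. A *corner with $n$ faces* is a set $P=\{x:Gx\ge\mathbf b\}$, where $G$ is an $n\times d$ matrix of rank $n$. It is *visible* if the flat $\{Gx=\mathbf b\}$ meets $\{w\ne0\}$. Sets of corners are measured by Lebesgue measure in $(G,\mathbf b)$.

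**THEOREM 4.3.** *Let $2\le n\le(d+1)/2$ and let $\mathcal K$ be a compact set of visible corners with $n$ faces. There are $\kappa=\kappa(d)>0$ and $C=C(\mathcal K,w,A,B)$ such that, for every frame with bounds $A,B$, every $0<\varepsilon\le1$ and every $\tau>0$,*
$$\big|\{P\in\mathcal K:\ \mathcal R_\Phi(w1_P,\varepsilon)\le\tau\,\varepsilon^{2n/(2n-1)}\}\big|\le C\tau^\kappa .$$

**COROLLARY 4.4.** *Let $2\le n\le(d+1)/2$.*

(i) *For every frame and almost every visible corner $P$ with $n$ faces,*
$$\mathcal R_\Phi(w1_P,\varepsilon)\ge c_P\,\varepsilon^{2n/(2n-1)}\log^{-2/\kappa}(1/\varepsilon)\quad\text{for all small }\varepsilon.$$

(ii) *Suppose that an oracle picks, for each corner, the best of $L$ frames with bounds $A,B$. The frames may depend on $\varepsilon$. On at least half of $\mathcal K$, the resulting ideal risk is at least $cL^{-1/\kappa}\varepsilon^{2n/(2n-1)}$.*

**PROOF.** For (i), take $\varepsilon=2^{-j}$ and $\tau=j^{-2/\kappa}$. Apply the Borel–Cantelli lemma and monotonicity in $\varepsilon$. Part (ii) is a union bound. □

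By Theorem 4.1(i) with $s$ large, ridgelets have ideal risk $O(\varepsilon^{2n/(2n-1)}\log^C(1/\varepsilon))$ at every such corner. So they are nearly optimal corner by corner, and only a library of polynomial size can improve their exponent.

**4.3. *Where the exponents come from.*** The following count is heuristic and is not used in the proofs. A face of codimension $n$ carries energy $\lambda^{-n}$ at frequency $\lambda$. It excites about $\lambda^{a(d-n)+(1-a)(n-1)}$ packets, so shortening the packets helps only if $2n>d+1$. At $a=1/(d+1)$ the count is $\lambda^{n(d-1)/(d+1)}$, and faces of all dimensions are equally expensive.

## 5. Lower bounds

**5.1. *An uncertainty principle for frames.***

**LEMMA 5.1.** *For $j=1,2$, let $(F_\omega)_{\omega\in X_j}$ be a measurable family in $L_2(Q)$, indexed by a measure space of mass at most $N$. Assume that*
$$\|F_\omega\|^2\le C_0,\qquad\int_{X_j}\langle\phi,F_\omega\rangle^2d\omega\le C_0\|\phi\|^2\quad\text{for all }\phi.$$
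*Let $T$ be a kernel on $X_1\times X_2$ with $|T|\le\mu$ and $L_2$ operator norm at most $C_0$. For $t_1,t_2>0$, put*
$$\mathcal Q(\phi)=\iint\langle\phi,F_\omega\rangle T(\omega,\omega')\langle\phi,F_{\omega'}\rangle\,d\omega\,d\omega',$$
$$e_j=\sup_{\omega\in X_j}\sum_i\theta_i(F_\omega)^2\,1_{\{|\theta_i(F_\omega)|\le t_j\sigma_i\}} .$$
*Then, with $C=C(C_0,B)$,*
$$\sum_i|\mathcal Q(\phi_i)|\le CN\min\Big(1,\ \frac{\mu}{t_1t_2}+\sqrt{e_1}+\sqrt{e_2}\Big).$$

**PROOF.** Let $\alpha_i(\omega)=\theta_i(F_\omega)$ on $X_1$, and define $\beta_i$ likewise on $X_2$. Then $\|\alpha_i\|_2\le C\sigma_i$ and $\sum_i\|\alpha_i\|_2^2\le CN$, and the same holds for $\beta_i$. Cauchy–Schwarz gives the bound $CN$.

Write $\alpha_i=\alpha_i'+\alpha_i''$, where $\alpha_i'$ keeps the values exceeding $t_1\sigma_i$ in modulus. Then
$$\|\alpha_i'\|_1\le\frac{\|\alpha_i\|_2^2}{t_1\sigma_i}\le\frac{C\|\alpha_i\|_2}{t_1},\qquad\sum_i\|\alpha_i''\|_2^2\le Ne_1 .$$
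Split $\beta_i$ in the same way. We have
$$|\mathcal Q(\phi_i)|\le\mu\|\alpha_i'\|_1\|\beta_i'\|_1+C_0\|\alpha_i''\|_2\|\beta_i\|_2+C_0\|\alpha_i\|_2\|\beta_i''\|_2 .$$
Sum over $i$ and apply Cauchy–Schwarz. □

**5.2. *Plates.*** Use coordinates $(t,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^l$, where $n=k+1$ and $n+l=d$. Consider the corners
$$P_\omega=\{t-v\cdot z\ge b,\ y-Vz\ge p\},\qquad\omega=(V,v,b,p).$$
Take one finite difference of $1_{P_\omega}$ in each coordinate of $p$, and $d+1$ differences in $b$, all with steps in $(0,\delta]$. The resulting alternating sum of $2^{k+d+1}$ indicators is $\delta^{n/2}g_\omega$, where
$$g_\omega=\delta^{-n/2}\,\chi\Big(\frac{y-Vz-p}{\delta}\Big)\,h\Big(\frac{t-v\cdot z-b}{\delta}\Big). \tag{5.1}$$
Here $\chi$ is the indicator of a box in $[0,1]^k$. The step function $h$ is bounded by $2^{d+1}$, is supported in $[0,d+1]$ and obeys $|\hat h(\xi)|\le C\min(|\xi|^d,1)$. If $\delta_*$ is the smallest step, then $g_\omega=\delta^{-n/2}$ wherever $t-v\cdot z-b$ and all coordinates of $y-Vz-p$ lie in $[0,\delta_*)$.

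Let $V=0$, and let $\varphi\in L_2(\mathbb R^d)$ have compact support. As a function of $(b,p)$, the inner product $\langle\varphi,g_\omega\rangle$ has Fourier transform
$$\delta^{n/2}\,\overline{\hat h(\delta\xi_t)\hat\chi(\delta\xi_y)}\ \hat\varphi(\xi_t,\xi_y,-\xi_tv).$$
Apply Plancherel's theorem and substitute $\xi_z=-\xi_tv$. For $v$ ranging over a box $\mathcal V$, this gives
$$\delta^{-d}\int\langle\varphi,g_\omega\rangle^2\,dv\,db\,dp=(2\pi)^{-d}\int H(\delta\xi)\,|\hat\varphi(\xi)|^2d\xi, \tag{5.2}$$
where
$$H(\xi)=(2\pi)^l\,|\hat h(\xi_t)\hat\chi(\xi_y)|^2\,|\xi_t|^{-l}\,1_{\{-\xi_z/\xi_t\in\mathcal V\}}\le C .$$
In particular, the left side of (5.2) is at most $C\|\varphi\|^2$. A shear extends this bound to every fixed $V$.

**5.3. *Proof of Theorem 4.3.*** By compactness, we may work in a small neighborhood of one visible corner. After permuting coordinates, $G=[G_0,G_1]$ with $G_0$ invertible, and $x=(x',z)$.

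By Fubini's theorem we may fix $G_0$ and use $(t,y)=G_0x'$ as coordinates. They distort volumes by a bounded factor. The corners are now the $P_\omega$, with $\omega$ in a small box, and $k\le l$ because $2n\le d+1$. We may assume that all their flats cross the middle half of one ball, on which $w$ has constant sign and $|w|\ge c$.

Let $E$ be the set of $\omega$ for which $\mathcal R_\Phi(w1_{P_\omega},\varepsilon)\le R$, and suppose that $\rho=|E|>0$. It suffices to prove
$$R\ge c\rho^{C}\varepsilon^{2n/(2n-1)}, \tag{5.3}$$
with an exponent $C$ depending only on $d$. Below, $\rho_1,\rho_2,\rho_3$ denote quantities of the form $c\rho^C$. They do not depend on the small number $\delta$, which is chosen at the end.

*Step 1: $E$ contains many parallelepipeds.* We use the familiar Cauchy–Schwarz count of cubes [see Gowers (2001)]. Let $e$ be a coordinate direction. Cutting the lines parallel to $e$ into intervals of length $\delta$ gives
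$$\int_{-\delta}^\delta|E\cap(E-\vartheta e)|\,d\vartheta\ge c\delta\rho^2 .$$
The integrand is even and at most $\rho$. Hence some $\vartheta\in[c\rho\delta,\delta]$ has $|E\cap(E-\vartheta e)|\ge c\rho^2$.

Iterate this in the $k+d+1$ directions of Section 5.2. We obtain steps in $[\rho_1\delta,\delta]$ and a set $E'\subset E$ of measure at least $\rho_1$. For $\omega\in E'$, every corner entering (5.1) belongs to $E$. Put $F_\omega=wg_\omega$ and $t_0=\varepsilon\delta^{-n/2}$. By subadditivity,
$$\mathcal R_\Phi(F_\omega,t_0)\le C\delta^{-n}R,\qquad\omega\in E'. \tag{5.4}$$

*Step 2: the plates span a large space.* Define the positive operator
$$K\phi=\delta^{-d}\int_{E'}\langle\phi,F_\omega\rangle F_\omega\,d\omega .$$
Let $\Pi$ be the projection onto the functions that are constant on a grid of cubes in $Q$, with side a small multiple of $\rho_1\delta$.

For $\omega\in E'$, the function $F_\omega$ has constant sign and modulus at least $c\delta^{-n/2}$ on grid cubes of total volume at least $c(\rho_1\delta)^n$. Thus $\|\Pi F_\omega\|^2\ge c\rho_1^n$, and so $\operatorname{tr}(\Pi K\Pi)\ge\rho_2\delta^{-d}$. Since $\Pi$ has rank at most $C(\rho_1\delta)^{-d}$,
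$$\sum_i\|K\phi_i\|^2\ge A\|K\|_{HS}^2\ge A\,\frac{(\operatorname{tr}\Pi K\Pi)^2}{\operatorname{rank}\Pi}\ge\rho_3\delta^{-d}. \tag{5.5}$$

*Step 3: plates with different slopes are incoherent.* Write $K=\int K_V\,dV$, where $K_V$ collects the plates with slope $V$. Let $\Delta$ be the leading $k\times k$ minor of $V-V'$, which exists because $k\le l$.

Plates with slopes $V,V'$ overlap only where $|(V-V')z+p-p'|_\infty\le\delta$. Within a bounded region, these $z$ have measure at most $C\delta^k/|\Delta|$. Therefore
$$|\langle F_\omega,F_{\omega'}\rangle|\le C\delta^k/|\Delta| .$$
Moreover, the pairs $(V,V')$ with $|\Delta|\le\zeta$ have measure at most $C\zeta^{1/k}$. Indeed, adding a multiple of the identity to the leading block makes $\Delta$ a monic polynomial of degree $k$ in that multiple.

For each pair $(V,V')$, apply Lemma 5.1 to the corresponding slices of $E'$. Use the measure $\delta^{-d}dv\,db\,dp$, the kernel $T=\langle F_\omega,F_{\omega'}\rangle$ and $t_1=t_2=t_0$. The hypotheses follow from (5.2), with $N=C\delta^{-d}$, and $\mathcal Q(\phi)=\langle K_V\phi,K_{V'}\phi\rangle$. Integrating over $(V,V')$ and using (5.4) and (5.5), we get
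$$\rho_3\le C\Big(\zeta^{1/k}+\frac{\delta^{2n-1}}{\zeta\varepsilon^2}+(R\delta^{-n})^{1/2}\Big).$$
Choose $\zeta=c\rho_3^k$ and $\delta^{2n-1}=c\rho_3\zeta\varepsilon^2$, with small constants. The first two terms then contribute at most $\rho_3/2$. Hence $R\ge c\rho_3^2\delta^n$, which is (5.3). □

**5.4. *The Sobolev term and Theorem 4.1(iii).*** This is the usual hypercube argument. Take $N\asymp\varepsilon^{-2d/(2s+d)}$ disjointly supported orthonormal bumps $b_j$ such that all sums $f=\varepsilon\sum_j\pm b_j$ lie in $\mathcal F_m$.

For random signs, $\theta_i(f)$ has variance $v_i=\varepsilon^2\sum_j\theta_i(b_j)^2\le\varepsilon^2\sigma_i^2$. The Paley–Zygmund inequality gives $E\min(\theta_i^2,v_i)\ge cv_i$. Summing over $i$,
$$\mathcal R_\Phi(\varepsilon)\ge cAN\varepsilon^2\asymp\varepsilon^{4s/(2s+d)} .$$
Together with Theorem 4.3 for $n=(D_T+1)/2$, this proves the lower bound in (iii). It also proves the one in (ii) when $2m\le d+1$.

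**5.5. *Many hyperplanes.*** Let $2m>d+1$. Take $k=\lfloor d/2\rfloor$ and $l=d-1-k$, so that $l+1\le k+1\le m$.

The first family is (5.1) with $V=0$, all steps equal to $\delta$, and $v\in[-1,1]^l$. The second is obtained by exchanging the roles of $y$ and $z$. Put $n_1=k+1$, $n_2=l+1$ and $F_\omega=wg_\omega$. The parameters with $F_\omega\ne0$ have mass at most $C\delta^{-d}$.

A plate of the first family and a plate of the second overlap in volume at most $C\delta^d$. Hence
$$T(\omega,\omega')=\int_{\mathbb R^d}g_\omega g_{\omega'}\qquad\text{obeys}\qquad|T|\le C\delta^{(d-1)/2}.$$
By (5.2) and duality, the maps $\alpha\mapsto\int\alpha(\omega)g_\omega\,d\omega$ are bounded into $L_2(\mathbb R^d)$. So $T$ has bounded operator norm.

By polarization of (5.2), these maps send $\alpha(\omega)=\langle\varphi,g_\omega\rangle$ to the function with Fourier transform $H_j(\delta\xi)\hat\varphi(\xi)$, where $H_j$ is the multiplier of family $j$. Therefore
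$$\mathcal Q(\phi)=(2\pi)^{-d}\int H_1(\delta\xi)H_2(\delta\xi)\,|\widehat{w\phi}(\xi)|^2d\xi .$$
The lower frame bound gives $\sum_i|\widehat{w\phi_i}(\xi)|^2\ge A\|w\|^2$. The product $H_1H_2$ is positive almost everywhere on an open cone. Thus $\sum_i\mathcal Q(\phi_i)\ge c\delta^{-d}$.

Set $\varepsilon_j=C_1\delta^{n_jd/(d+1)}$ and $t_j=\varepsilon_j\delta^{-n_j/2}$. Then $t_1t_2=C_1^2\delta^{(d-1)/2}$. For large $C_1$, Lemma 5.1 forces $\max(e_1,e_2)\ge c$. So for some $j$, a plate $F=\delta^{n_j/2}F_\omega$ satisfies
$$\sum_i\theta_i(F)^2\,1_{\{|\theta_i(F)|\le\varepsilon_j\sigma_i\}}\ge c\delta^{n_j}\asymp\varepsilon_j^{1+1/d}. \tag{5.6}$$
This plate is a signed sum of boundedly many members of $\mathcal F_m$. Hence $\mathcal R_\Phi(\varepsilon_j)\ge c\varepsilon_j^{1+1/d}$. Letting $\delta\to0$ completes the lower bound in (ii).

**PROOF OF PROPOSITION 4.2.** The plate in (5.6) involves at most $2d+2$ hyperplanes. So a fixed multiple of it, still denoted by $F$, lies in $\mathcal F_m$.

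For the rules considered, $y-\eta_i(y)$ is odd, is nonnegative for $y\ge0$, and equals $y$ on $[0,\varepsilon\sigma_i]$. It follows that $\theta_i(\theta_i-E\eta_i(y_i))$ is nonnegative, and is at least $c\theta_i^2$ when $|\theta_i|\le\varepsilon\sigma_i$.

At $\varepsilon=\varepsilon_j$, tightness and (5.6) give $\langle F-E\hat f,F\rangle\ge c\delta^{n_j}$. Since $\|F\|^2\le C\delta^{n_j}$, the squared bias is at least $c\delta^{n_j}$. The Sobolev term comes from the minimax lower bound. □

**5.6. *Frames of ridge functions.*** Let $n=\min(m,d)$ and choose $x^0$ with $w(x^0)\ne0$. Put
$$F=w\prod_{j\le n}1_{[0,\delta)}(x_j-x_j^0),$$
a signed sum of $2^n$ members of $\mathcal F_m$.

In every direction, the Radon transform of $F$ has supremum at most $C\delta^{n-1}$ and $L_1$ norm at most $C\delta^n$. Its $L_2$ norm is therefore at most $C\delta^{n-1/2}$. Every hyperplane meeting $\operatorname{supp}w$ cuts $Q$ in area at least $c$. By Cauchy–Schwarz, any ridge function $\phi_i$ obeys $|\theta_i(F)|\le C\delta^{n-1/2}\sigma_i$.

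At $\varepsilon=C\delta^{n-1/2}$ we obtain
$$\mathcal R_\Phi(F,\varepsilon)\ge A\|F\|^2\ge c\varepsilon^{2n/(2n-1)} .$$
With Section 5.4, this proves the lower bound in (i).

## 6. Upper bounds

Fix a packet system and $\varepsilon\le1/2$. Let $D$ be the relevant one of $D_R,D_F,D_T$, and put
$$r=\min\Big(\frac{2s}d,\ \frac{D+1}{D-1}\Big),\qquad\text{so that}\qquad\gamma=\gamma(D)=\frac{2r}{1+r}.$$
We shall prove, for the appropriate exponents $a_j$, that
$$\sum_i\min(\theta_i(f)^2,\varepsilon^2)\le C\varepsilon^\gamma\log^C(1/\varepsilon). \tag{6.1}$$
The bound must be uniform over arrangements, including nearly degenerate ones. For this reason we decompose by frequency rather than by faces.

**6.1. *Cutting into plates.*** By subadditivity, it suffices to treat
$$f=g\prod_{i\le m}1_{\{\ell_i\ge0\}},\qquad\ell_i(x)=u_i\cdot x-b_i,\quad|u_i|=1,$$
where $g$ is supported in $[-1,2]^d$ and $\|g\|_{W_2^s}\le C$.

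Apply Littlewood–Paley decompositions with regular cutoffs, $g=\sum_{j\ge0}g_j$ and $1_{[0,\infty)}=\sum_{j\ge0}h_j$. Both $g_j$ and $h_j$ have spectrum in $\{|\xi|\le2^j\}$, and $\|g_j\|_2\le C2^{-js}$. The partial sums of the $h_j$ are uniformly bounded, and $|h_j(t)|\le C\exp(-c|2^jt|^{1/2})$ for $j\ge1$.

Truncate all $m+1$ sums at $J$ to obtain $f^J$. Since $g\in L_q$ for some $q>2$, Hölder's inequality gives $\|f-f^J\|_2\le C2^{-cJ}$. Choose $J\asymp\log(1/\varepsilon)$ so that this is at most $\varepsilon$.

The function $f^J$ has no coefficients beyond scale $J'=J+C$. It is the sum of $(J+1)^{m+1}$ pieces
$$F=g_{j_0}\prod_{i\le m}h_{j_i}(\ell_i).$$
So it is enough to prove (6.1) for one piece and one scale $j\le J'$.

Put $L=2^{j_0}$ and $\Gamma=C_1\log^2(1/\varepsilon)$, with $C_1$ large. Define
$$\Sigma=I+\sum_{i:\,j_i\ge1}4^{j_i}u_iu_i^T,\qquad S=\{x:|x|\le\Gamma,\ |\ell_i(x)|\le\Gamma2^{-j_i}\text{ whenever }j_i\ge1\}.$$
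Let $\Lambda_1^2\ge\dots\ge\Lambda_d^2\ge1$ be the eigenvalues of $\Sigma$. Note that $\Lambda_i=1$ for $i>m$. With $\mathbb B$ the unit ball, we have
$$\|F1_{S^c}\|_2\le\varepsilon,\qquad S\subset x_0+C\Gamma\Sigma^{-1/2}\mathbb B,\qquad\operatorname{supp}\hat F\subset L\mathbb B+m\Sigma^{1/2}\mathbb B, \tag{6.2}$$
for some $x_0$. The last inclusion holds because $|\Sigma^{-1/2}2^{j_i}u_i|\le1$.

Apply Bernstein's $L_2\to L_\infty$ inequality to $g_{j_0}$ in those eigendirections where $\Lambda_i>L$, and integrate over $S$. This gives
$$\|F1_S\|_2^2\le C\Gamma^dL^{-2s}\prod_{i=1}^d\min(1,L/\Lambda_i). \tag{6.3}$$

**6.2. *Counting packets.*** Call a packet at scale $j$ *active* if the set in (P2) meets $\operatorname{supp}\hat F$ and $\nu$ lies within distance $\Gamma$ of $M^TS$. Packets that fail the first condition are orthogonal to $F$.

For packets that fail only the second, (P3) and Cauchy–Schwarz bound the total squared coefficients of $F1_S$ by
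$$C\Gamma^d\lambda^{2d}e^{-c\sqrt\Gamma}\le\varepsilon^2 .$$
Therefore, if $\mathcal N$ packets are active, scale $j$ contributes at most
$$C\varepsilon^2+C\min\big(\|F1_S\|_2^2,\ \mathcal N\varepsilon^2\big). \tag{6.4}$$

Let $C_2$ be a large constant. If $\lambda\le C_2L$, there are at most $C(\lambda/\Omega)^{d-1}$ directions, with at most $C\Gamma^d\lambda\Omega^{d-1}$ positions each. Then (6.4) is at most
$$C\varepsilon^2+C\Gamma^d\min(L^{-2s},L^d\varepsilon^2)\le C\Gamma^d\varepsilon^\gamma .$$

Now let $\lambda>C_2L$, and suppose that some packet is active. By (P2) and (6.2), we have $\lambda\le C\Lambda_1$, and every active direction obeys
$$\lambda u\in C\big(\Sigma^{1/2}\mathbb B+\max(L,\Omega)\mathbb B\big). \tag{6.5}$$

*Directions.* The vectors $\lambda u$ in (6.5) lie in a centered box with half-sides $Z_i=C\min(\lambda,\max(\Lambda_i,L,\Omega))$. Around each active $u$, take the cone of aperture $c\Omega/\lambda$, truncated to $\lambda/2\le|\xi|\le\lambda$. These sets have bounded overlap, have volume of order $\lambda\Omega^{d-1}$ and lie in twice the box. So there are at most $C\prod_{i\ge2}(Z_i/\Omega)$ active directions.

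*Positions.* Fix an active direction and let $X=\Sigma^{-1/2}M$. By (6.2), the number of active $\nu$ is at most $C\Gamma^d\prod_i\max(1,s_i(X))$, where the $s_i$ are the singular values. Up to a constant, this product is the largest norm of an exterior product of columns of $X$, the empty product included.

Every column but the first has the form $\Omega\Sigma^{-1/2}\xi$ with $|\xi|\le C$. By (6.5), the first is a bounded vector plus $\max(1,L/\Omega)$ times a vector of that form. Exterior products of such vectors have norm at most $C\prod_i\max(1,\Omega/\Lambda_i)$, and the factor with $i=1$ is bounded. The number of positions is thus at most
$$C\Gamma^d\max(1,L/\Omega)\prod_{i\ge2}\max(1,\Omega/\Lambda_i).$$

Write $a=a_j$, $L=\lambda^y$ and $\min(\Lambda_i,\lambda)=\lambda^{x_i}$ for $2\le i\le d$. Then $y,x_i\in[0,1]$. Put $Z=\sum_{i\ge2}(x_i-y)_+$. The two counts and (6.3) give $\mathcal N\le C\Gamma^d\lambda^{\mathfrak n}$ and $\|F1_S\|_2^2\le C\Gamma^d\lambda^{-\mathfrak e}$, where
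$$\mathfrak n=(y-a)_++\sum_{i\ge2}\big[\max(x_i,y,a)-\min(x_i,a)\big],\qquad\mathfrak e=2sy+1-y+Z .$$

Define $\beta$ by $\lambda^{-\beta}=\varepsilon^\gamma$. Then also $\varepsilon^2\lambda^{\beta/r}=\varepsilon^\gamma$. By (6.4), inequality (6.1) follows once we show that
$$\mathfrak e\le\beta\quad\Longrightarrow\quad r\mathfrak n\le\beta. \tag{6.6}$$

**6.3. *The choice of exponents.*** If $y<a$, then $\mathfrak n=\sum_{i\ge2}|x_i-a|$. If $y\ge a$, let $q-1$ be the number of $i\ge2$ with $x_i\ge y$. In that case
$$\mathfrak n\le dy+Z-qa,\qquad Z\le(q-1)(1-y).$$
Since $2s\ge rd$, when $y\ge a$ it suffices to check that
$$r(Z-qa)\le Z+1-y. \tag{6.7}$$
We may increase $r$ in (6.7), because its right side is nonnegative.

*Case 1: ridgelet scaling, $a=0$ and $D=D_R$.* Put $n=\min(m,d)$, so that $r\le n/(n-1)$. At most $n-1$ of the $x_i$ are nonzero. Hence $Z\le(n-1)(1-y)$, which gives (6.7).

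*Case 2: $a=1/(d+1)$ and $D=d$.* Here $r\le r_0=(d+1)/(d-1)$. For $y\ge a$,
$$r_0(Z-qa)=Z+\frac{2Z-q}{d-1}\le Z+\frac{(q-2)(1-y)}{d-1}\le Z+1-y .$$
For $y<a$, use the inequality $r_0|x-a|\le x+1/(d-1)$ on $[0,1]$. It is an equality at both endpoints and follows by convexity. Thus
$$r_0\mathfrak n\le1+\sum_{i\ge2}x_i\le1-y+Z+dy,$$
and so $r\mathfrak n\le1-y+Z+rdy\le\mathfrak e$.

*Case 3: $d=2k+2$ and $D=2k+1$.* This is the only situation in which $D_T\ne D_F$. Here $k\ge1$ and $r\le(k+1)/k$. If $2s<d$, then $\gamma(D_T)=\gamma(D_F)$ and Case 2 suffices. So assume $2s\ge d$. Set $a_0=0$ and, for $j\ge1$,
$$a_j=\tfrac12\min\big(1,(\beta-k-1)_+\big).$$
This depends on $j$ and $\varepsilon$, but not on the piece. The hypothesis $\mathfrak e\le\beta$ gives
$$1+\sum_{i\ge2}x_i\le\beta,\qquad Z\le\beta-1-ky .$$

Suppose that $y\ge a$. If $a<1/2$, then $\beta\le k+1+2a$, so $Z\le k(1-y)+2a$. If $a=1/2$, then $Z\le q-1$. Either way, $Z\le k(1-y)+(k+1)qa$. This is (6.7) with $r=(k+1)/k$.

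Suppose that $y<a$. Then $a>0$, so $\beta\ge k+1+2a$. We claim that $\mathfrak n\le k+a$. This is clear if $a=1/2$. Otherwise $\sum_{i\ge2}x_i\le k+2a$, and if $p$ of the $x_i$ exceed $a$, then
$$\mathfrak n\le\min(p,k+2a)+(2k+1-2p)a\le k+a .$$
Hence $r\mathfrak n\le(k+1)(k+a)/k\le k+1+2a\le\beta$.

This proves (6.6), and with it (6.1), in every case.

**6.4. *The estimator.*** Let $\mathcal I$ consist of the packets with $j\le J'$ and $\nu$ within distance $\Gamma$ of $M^T(\Gamma\mathbb B)$. Then $\log\#\mathcal I\le C\log(1/\varepsilon)$. The bound on $\|f-f^J\|_2$ and (P3) give $\sum_{i\notin\mathcal I}\theta_i^2\le C\varepsilon^2$. Inequalities (3.1) and (6.1) complete the proof of Theorem 4.1. □

## 7. Discussion

**7.1. *How far ridgelet thresholding can be improved.*** Up to $(d+1)/2$ hyperplanes, no change of frame improves the exponent of the ideal risk. With more hyperplanes and very smooth pieces, ridgelets deteriorate toward $\varepsilon^{2d/(2d-1)}$, while the best fixed frame stays at $\varepsilon^{(d+1)/d}$. Since the minimax rate approaches $\varepsilon^2$, the remaining gap belongs to the recipe itself.

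**7.2. *Limits of the results.*** We have not identified the powers of the logarithm or the best value of $\kappa$. For redundant frames outside Proposition 4.2, the lower bounds concern the coefficient risk, and we have not excluded cancellation during reconstruction. They do not apply to adaptive selection from a large dictionary. Finally, our optimal frames are redundant, and we do not prove that an orthonormal basis attains $\gamma(D_F)$.

## APPENDIX

*Band-limited ridgelets.* Take a band-limited envelope $\Theta$ with $\Theta\ge1$ on $[-1,2]^d$ and $|\Theta(x)|\le Ce^{-c|x|^{1/2}}$. For a ridgelet $\psi_i$, we have $\langle f,\psi_i\rangle=\langle f/\Theta,\Theta\psi_i\rangle$, and $f/\Theta$ lies in a fixed multiple of $\mathcal F_m$.

The functions $\Theta\psi_i$ satisfy (P1)–(P3) with $\Omega=1$. The columns of $M$ are $2^ju/b_0$ and an orthonormal basis of $u^\perp$, and the location index is $(\nu,0,\dots,0)$.

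For fixed $(j,u)$, we have $\int\Theta^2|\psi_i|\le C2^{-j/2}$ and $\sum_\nu|\psi_i|\le C2^{j/2}$. Cauchy–Schwarz then gives $\sum_\nu\langle F,\Theta\psi_i\rangle^2\le C\|F\|^2$. The spectra belonging to different $(j,u)$ have bounded overlap, so the upper frame bound holds on $L_2(\mathbb R^d)$.

*Tight packet frames.* Choose three regular, real partitions of unity.

- Radial functions with $\sum_{j\ge0}\beta_j^2=1$. Here $\beta_0$ is supported in $|\xi|\le2$, and $\beta_j=\beta_*(2^{-j}\cdot)$ for $j\ge1$, with $\beta_*$ supported in $1/2\le|\xi|\le2$.
- Even functions, homogeneous of degree zero, with $\sum_{p=1}^d\kappa_p^2=1$. Here $\kappa_p$ is supported in $|\xi|_\infty\le2|\xi_p|$.
- A function $\vartheta$ supported in $[-1,1]$, with $\sum_{\ell\in\mathbb Z}\vartheta(\cdot-\ell)^2=1$.

At scale zero, use the window $\beta_0$ and $M=I$. For $j\ge1$, use the even windows
$$\chi_{j,p,\ell}(\xi)=\beta_j(\xi)\,\kappa_p(\xi)\prod_{i\ne p}\vartheta\Big(\frac{\lambda\xi_i}{\Omega\xi_p}-\ell_i\Big),\qquad\ell\in\mathbb Z^{d-1}.$$
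These vanish unless $|\ell|\le C\lambda/\Omega$. Let $M$ have first column $\lambda e_p+\Omega\sum_{i\ne p}\ell_ie_i$, whose direction is $u$, and remaining columns $\Omega e_i$, $i\ne p$. Conditions (P1) and (P2) are immediate.

Write $\xi=M\eta$, with $\eta_0$ the first coordinate of $\eta$. The window becomes
$$(\beta_*\kappa_p)(M\eta/\lambda)\prod_{i\ne p}\vartheta(\eta_i/\eta_0).$$
It is supported in $[-2,2]^d\cap\{|\eta_0|\ge c\}$. It is uniformly regular because $\|M/\lambda\|\le C$.

Define $\hat\phi_\nu(\xi)=|\det M|^{-1/2}\chi_{j,p,\ell}(\xi)e^{-i\nu\cdot M^{-1}\xi}$. These functions are real in space and satisfy (P3). Parseval's identity on $[-\pi,\pi]^d$ gives
$$\sum_\nu\langle f,\phi_\nu\rangle^2=(2\pi)^{-d}\int|\chi_{j,p,\ell}\hat f|^2 .$$
The squares of the windows sum to one, so the system is a tight frame of $L_2(\mathbb R^d)$. Its restriction to $Q$ is a tight frame of $L_2(Q)$.
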